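# Chained Hot Decks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation by chained equations (MICE) refits one column at a time on a table that contains its own earlier output. The fits are usually donor-based: a missing entry is copied from one of a few similar rows, found by predictive mean matching, nearest neighbours or a tree. We study when this loop recovers the data distribution under missingness at random. With a bounded number of donors it can fail, however long it runs. For every continuous, positive density on the unit square with correlated coordinates, the default method of the `mice` package is inconsistent under some mechanism with arbitrarily little missingness. Nearest neighbours and fully grown trees also fail. With growing donor pools, we prove that nearest-neighbour and tree imputation track the population recursion, in any dimension and for any missingness patterns. For two variables this gives an exact criterion: matching with $k_n=o(n)$ donors is consistent if and only if $k_n\to\infty$.

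## 1 Introduction

Few data sets arrive complete. A standard remedy is imputation by chained equations [1, 2]. It fills the gaps crudely and then cycles through the columns, redrawing the missing entries of each from a model fitted to the current table.

The most familiar versions never write down a conditional density. They look up a small pool of similar rows and copy a value from one of them. Predictive mean matching with five donors is the default for numerical columns in `mice`, and regression trees with small leaves are a common alternative [3].

If only one column is incomplete, small pools are justified: a single donor already gives consistent estimates of means [4, 5]. If several columns are incomplete, each fit is trained on the output of the others. Does the loop still find the right distribution?

Existing theory leaves this question open. Analyses of the sample algorithm assume parametric conditional models [6, 7]. Näf, Scornet and Josse [8] show that the true distribution is a stationary point of the nonparametric algorithm. They stress that this is far from consistency, and they pose the analysis of the estimation error as an open problem. Recent work [9] treats convergence at the population level, where conditionals are known exactly and there is no sampling variation.

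We show that the passage from population to sample depends on the size of the pool.

* **Bounded pools fail.** With any fixed number of donors, predictive mean matching is inconsistent, even when almost all rows are complete (Theorem 4). Nearest neighbours and fully grown trees are inconsistent too (Theorem 5). Both results hold for every number of iterations.
* **Growing pools work.** With $k_n\to\infty$ neighbours, however slowly, the algorithm follows the population recursion (Theorem 2). So do trees with shrinking leaves of size much larger than $\log n$, whatever their splitting rule. Consistency follows (Theorem 3). No sample splitting is needed.

The obstacle in the positive results is that imputed rows are dependent and share exact values. Closeness in Wasserstein distance says nothing about such a table at the scale of $k_n$ neighbours. We instead test the table against all families of $e^{o(n)}$ functions. In the resulting seminorm, one imputation step is Lipschitz (Theorem 1).

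## 2 Chained hot decks

We observe $n$ independent rows. Each consists of a vector in $[0,1]^d$, $d\ge2$, with law $P$ and density $p$, from which a random set $M\subseteq\{1,\dots,d\}$ of coordinates has been removed. Let $\pi_m(x)$ be the probability that $M=m$ given that the vector is $x$. We abbreviate $\pi_{\{j\}}$ to $\pi_j$.

**Definition 1 (Chained Hot Deck).** Initially, replace each missing entry by an independent uniform draw from the observed values of its column. A *sweep* consists of steps $j=1,\dots,d$. In step $j$, write each current row as $(z,y)$, where $y$ is coordinate $j$. Rows with $j$ observed are *donors*, and the others are *recipients*. Each recipient is assigned a *pool* of donors, which may depend on the whole table and on extra randomness. The recipients then independently copy $y$ from a uniformly chosen member of their pools. We write $\hat P_{n,T}$ for the empirical distribution of the table after $T$ sweeps.

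**Illustration 1.** Take two columns $X,Y$, and suppose that $X$ is often missing when $Y$ is large. The complete rows then underrepresent large $Y$. Chained equations are meant to repair this: once their $X$ is imputed, the incomplete rows join the donors for $Y$. But each imputed $X$ is an exact copy, typically taken from a complete row with nearly the same $Y$. A search for the single nearest donor treats ten coincident rows like one. The repair is carried by multiplicities, which the learner ignores.

To describe the intended behaviour, let $E_j$ denote integration over $x_j$, and let $E_m=\prod_{j\in m}E_j$.

**Definition 2 (Population Recursion).** Start from $q_m=E_m(\pi_mp)\prod_{j\in m}g_j(x_j)$, where $g_j$ is the density of coordinate $j$ given that it is observed. Step $j$ sets
$$
D=\sum_{m\not\ni j}q_m,\qquad h=\frac{D}{E_jD},\qquad q_m\leftarrow (E_jq_m)\,h\quad\text{for all }m\ni j .
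$$
We write $q^T$ for $\sum_mq_m$ after $T$ sweeps.

**Definition 3 (Consistency).** Let $W_1$ be the Wasserstein-1 distance. A chained hot deck is *consistent* if
$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathbb E\,W_1(\hat P_{n,T},P)=0 .$$
It is *consistent uniformly in time* if $\mathbb E\,W_1(\hat P_{n,T_n},P)\to0$ for every sequence $T_n\to\infty$.

The second property implies the first. Our negative results exclude both, and every particular schedule $T_n\ge1$ as well.

## 3 Well-known examples of chained hot decks

### 3.1 Nearest neighbours

**Example 1.** The pool of a recipient at $z$ consists of $k$ donors whose predictors are closest to a *query* $\tau(z)$ in Euclidean distance. Ties are broken arbitrarily. Ordinary nearest-neighbour imputation has $\tau=\mathrm{id}$.

### 3.2 Predictive mean matching

Predictive mean matching [10, 2] regresses $y$ on $(1,z)$ among the donors. Let $Z$ be the design matrix and $\hat\beta$ the least-squares fit. The method draws $\dot\sigma^2$ as the residual sum of squares divided by a $\chi^2$ variable with the residual degrees of freedom. It then draws $\dot\beta\sim N(\hat\beta,\dot\sigma^2(Z^\top Z)^{-1})$. The pool consists of the $k$ donors with the closest predicted means.

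Type 0 predicts with $\hat\beta$ throughout, and type 2 with $\dot\beta$ throughout. Type 1, the default in `mice`, uses $\hat\beta$ for donors and $\dot\beta$ for recipients.

**Example 2.** For $d=2$ and nonzero fitted slopes, types 0 and 2 are Example 1 with $\tau=\mathrm{id}$. Type 1 is Example 1 with
$$\tau(z)=(\dot\beta_0-\hat\beta_0+\dot\beta_1z)/\hat\beta_1 .$$

### 3.3 Trees

**Example 3.** A tree with axis-parallel splits is grown on the donors, with at least $k$ donors per leaf. The pool consists of the donors in the recipient's leaf. The tree is *fully grown* if no leaf can be split without violating the size constraint.

## 4 Consistency of chained hot decks: the pool must grow

Assumptions 1 and 2 hold throughout. Assumption 3 is invoked where needed.

**Assumption 1 (Bounded Density).** $1/B\le p\le B$ for some $B\ge1$.

**Assumption 2 (Positivity).** $\pi_\emptyset\ge\delta$ for some $\delta>0$.

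**Assumption 3 (Missing at Random, MAR).** $\pi_m(x)$ does not depend on $x_j$ for $j\in m$.

The positive results require that one of the next two conditions holds for all steps. Convergence in probability is meant uniformly over the step index.

**Condition 1 (Growing Neighbourhoods).** Pools are as in Example 1, with $k=k_n\to\infty$ and $k_n/n\to0$. The map $\tau$ is affine, and $\sup_z|\tau(z)-z|\to0$ in probability.

**Condition 2 (Growing Leaves).** Pools are as in Example 3, with $k_n/\log n\to\infty$. The sum of $\mathrm{vol}(\lambda)\,\mathrm{diam}(\lambda)$ over the leaves $\lambda$ tends to zero in probability.

For the analysis, divide each axis into $J$ equal intervals. We take $J=\lceil (n/k_n^{2/3})^{1/(d-1)}\rceil$ under Condition 1 and $J=n^3$ under Condition 2. The algorithm does not use this grid.

**Definition 4 (Subexponential Seminorm).** A *small family* is a sequence of deterministic finite sets $\mathcal F_n$ of $[-1,1]$-valued functions, constant on grid cells, with $\log|\mathcal F_n|=o(n)$. For a sequence of random signed measures $\nu_n$, put
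$$
\|\nu_n\|_*=\sup_{(\mathcal F_n)\text{ small}}\ \limsup_{n\to\infty}\ \mathbb E\max_{f\in\mathcal F_n}|\nu_nf| .
$$

Empirical measures of subsets of rows are always normalised by $1/n$. We identify measures with their densities.

**Theorem 1 (Growing Pools Make Imputation Lipschitz).** *Assume Condition 1 or 2. For each $n$, consider one step for column $j$, and fix a pattern $m\ni j$. Let $D_n$ be the empirical measure of the donors. For the rows of pattern $m$, let $R_n$ be the empirical measure of $z$, and $R_n'$ that of $(z,y)$ after the step.*

*Let $R(z)$ and $D(z,y)$ be bounded sub-probability densities with $D\ge\delta/B$. Let $h(y\mid z)$ be the conditional density of $D$. Then*
$$
\|R_n'-Rh\|_*\le\|R_n-R\|_*+C_0\,\|R\|_\infty\,\|D_n-D\|_* ,
$$
*where $C_0$ depends only on $d$ and $B/\delta$.*

All proofs are in Appendix A. Here the idea is that growing pools can be described, up to negligible error, with $o(n)$ bits. Pulling a small family back through one step therefore gives another small family. Iterating the bound removes the sampling error.

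**Theorem 2 (The Sample Tracks the Population).** *Under Condition 1 or 2, $\mathbb E\,W_1(\hat P_{n,T},q^T)\to0$ for every fixed $T$. Hence the chained hot deck is consistent if and only if $q^T\to p$ weakly.*

This theorem does not need MAR, and it places no restriction on the patterns. Any convergence result for the recursion of Definition 2 thus carries over to the algorithm run on data. We prove two such results.

**Lemma 1 (Population Convergence).** *Under MAR, $q^T\to p$ in $L^1$ in each of the following cases:*

1. *at most one entry per row is missing;*
2. *the patterns are arbitrary and $\pi_\emptyset\ge1-\eta$, where $\eta=\eta(d,B)>0$ is small enough.*

**Theorem 3 (Consistency with Growing Pools).** *Assume MAR and Condition 1 or 2.*

*(a) In either case of Lemma 1, the chained hot deck is consistent.*

*(b) If both cases apply, with $\eta(d,B)$ small enough, it is consistent uniformly in time. This holds from any initialisation by observed values.*

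For (b), we show that one sweep halves the distance to the truth in $\|\cdot\|_*$. To cover type-1 matching, we need to know where its queries fall. For $d=2$ we call the first column $X$ and the second $Y$.

**Lemma 2 (Type-1 Queries).** *Let $d=2$ and $\mathrm{Cov}(X,Y)\neq0$. There are $\eta_0\in(0,1/2]$ and $C$, depending only on $p$, with the following property. If $\pi_\emptyset\ge1-\eta_0$, then with probability tending to one, uniformly over steps, the law of $\tau(z)$ given the table and $\dot\sigma$ is $N(z,s(z)^2/n)$. Here $s$ is $C$-Lipschitz and $1/C\le s\le C$. In particular, $\sup_z|\tau(z)-z|\to0$ in probability.*

We now turn to bounded pools.

**Theorem 4 (Default Matching Is Inconsistent).** *Let $d=2$, and let $p$ be continuous with $\mathrm{Cov}(X,Y)\ne0$. Fix $k\ge1$ and $0<b\le\eta_0/2$. Consider the MAR mechanism*
$$\pi_1=b\,\mathbf 1\{y>1/2\},\qquad \pi_2=\alpha,\qquad\pi_{\{1,2\}}=0 .$$
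*For every sufficiently small $\alpha>0$, type-1 predictive mean matching with $k$ donors satisfies, from any initialisation in $[0,1]$,*
$$
\liminf_{n\to\infty}\ \inf_{T\ge1}\ \mathbb E\,\hat P_{n,T}(Y\le1/2)>P(Y\le1/2).
$$

The proof locates the bias. Copies arrive in clumps, and a pool is filled clump by clump until it holds $k$ rows. The last clump is cut off. By Wald's identity, values that do not form clumps are then too likely by a factor $1+\mathbb E[\text{overshoot}]/k$.

The second negative result covers a whole class of rules. For $d=2$, call a chained hot deck *$K$-local* if fewer than $K$ complete rows ever have their predictor strictly between that of a recipient and that of a member of its pool.

**Theorem 5 (Every Local Rule Is Inconsistent).** *Let $d=2$, and let $X$ and $Y$ be dependent. There are a rectangle $A$ and a constant $c>0$, depending only on $p$, with the following property. For every $K$ there is a MAR mechanism, with positivity and at most one missing entry per row, under which every $K$-local chained hot deck satisfies*
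$$
\liminf_{n\to\infty}\ \inf_{T\ge1}\ \mathbb E\,\hat P_{n,T}(A)\ge P(A)+c/K .
$$

Rectangles are continuity sets of $P$. So in both theorems $\mathbb E\,W_1(\hat P_{n,T_n},P)$ stays bounded away from zero along every schedule $T_n\ge 1$.

## 5 Which imputation methods are consistent?

In this section, mechanisms satisfy MAR and positivity and remove at most one entry per row. For two columns, this only excludes empty rows. We also assume $k_n/n\to0$. If $k_n$ does not tend to infinity, it is constant along a subsequence, and the negative results apply there.

Theorem 3, Lemma 2 and Theorem 4 decide the case of the default method.

**Corollary 1 (Predictive Mean Matching).** *Let $d=2$, and let $p$ be continuous with $\mathrm{Cov}(X,Y)\ne0$. For type-1 matching and every sufficiently small $\eta>0$, the following are equivalent:*

1. *$k_n\to\infty$;*
2. *the method is consistent for all mechanisms with $\pi_\emptyset\ge1-\eta$;*
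3. *it is consistent uniformly in time for all such mechanisms.*

Ordinary nearest-neighbour imputation is $k$-local. Theorems 3 and 5 therefore give a criterion with no limit on the amount of missingness.

**Corollary 2 (Nearest Neighbours).** *If $k_n\to\infty$, nearest-neighbour imputation is consistent in every dimension. For $d=2$ and dependent columns, it is consistent for all mechanisms only if $k_n\to\infty$.*

A leaf of a fully grown tree on one predictor contains fewer than $2k$ distinct predictor values. Such trees are therefore $2k$-local.

**Corollary 3 (Trees).** *Trees that satisfy Condition 2 are consistent in every dimension. For $d=2$ and dependent columns, fully grown trees with a fixed minimum leaf size are inconsistent for some mechanism. Both statements hold for every splitting criterion.*

## 6 Discussion of assumptions

Assumptions 1 and 2 guarantee that complete rows occur near every recipient. The failures above are thus not caused by a lack of close donors.

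They are not caused by a misspecified regression either. The density $1+\frac12(2x-1)(2y-1)$ has exactly linear conditional means, and Theorems 4 and 5 both apply to it. Moreover, by Lemma 1, the population recursion converges to the truth in all our counterexamples.

Condition 1 imposes on $k_n$ exactly Stone's conditions for nearest-neighbour regression [11]. Condition 2 is the usual requirement for data-dependent partitions [12]. Reusing the table over a fixed number of sweeps needs nothing more.

## 7 Related work

### 7.1 Chained equations

Liu et al. [6] study the stationary law under parametric conditional models. Zhu and Raghunathan [7] study parametric models with at most one missing entry per row. The closest nonparametric results are the identification theorem of [8] and the population analysis of [9]. Neither accounts for sampling error. Theorem 2 does so for growing pools, and Theorems 4 and 5 show that population results do not transfer to bounded pools.

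Lemma 1 is included to keep the paper self-contained, and we claim no priority for it. Its first part uses the mutual information between table and mask as a potential, as Yu et al. [13] do for a related scheme. It also adapts the uniqueness argument of Gill, van der Laan and Robins [14].

### 7.2 Matching

The theory in [4, 5] concerns one incomplete column. Simulations show that predictive mean matching can be biased where donors are sparse or absent [15, 16]. The bias in Theorem 4 has a different cause, and it persists under full overlap.

### 7.3 Joint models

Bayesian [17] and likelihood-based [18] estimators of the joint density are consistent under non-monotone MAR. These results do not cover chained equations.

### 7.4 Learning on self-altered data

Deriving convergence of a refitting loop from a Lipschitz bound on the map that updates the data is the technique of Perdomo et al. [19] for populations, and of Rodemann, Jansen and Schollmeyer [20] for samples. Both work in Wasserstein distance. We apply the technique in Theorem 3(b) with the seminorm of Definition 4. That seminorm is related to the cut norm [21] and to the subexponential partition families of [12].

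## 8 Discussion

### 8.1 Summary

A fixed number of donors suffices to impute one column, but not to impute two columns from each other. In that setting, letting the number of donors grow is necessary and sufficient.

### 8.2 Limitations

The counterexamples have two columns, and the bias in Theorem 4 may be small. Further continuous predictors can break the ties in the predicted means, and we make no claim about predictive mean matching for $d\ge3$.

For heavy missingness with several gaps per row, we reduce consistency to convergence of the population recursion but do not decide the latter. Uniformity in time is proved only for light missingness with at most one gap per row. Shrinkage of the leaves is assumed rather than derived from a splitting criterion.

### 8.3 Future Work

Our positive results give no rates. A quantitative version of Theorem 1 would show how to choose $k_n$, and how fast it must grow for valid confidence intervals.

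## Appendix A. Proofs

We use two elementary facts.

**(H)** Suppose the rows are independent given some $\sigma$-field. Then the empirical measure of any pattern differs from its conditional mean by zero in $\|\cdot\|_*$. Indeed, Hoeffding's maximal inequality bounds the expected maximum by $\sqrt{2\log(2|\mathcal F_n|)/n}$.

**(W)** For probability measures, $\limsup_n\mathbb E\,W_1(P_n,Q)\le\sqrt d\,\|P_n-Q\|_*$. To see this, take a finite net of the 1-Lipschitz functions vanishing at the origin and round it to the grid, using $J\to\infty$.

### A.1 Proof of Theorem 1

Fix a small family, which we may take to be closed under negation. By (H), we may replace $R_n'$ by its conditional mean given the table and the pools.

Put $\ell=d-1$ and $hf(z)=\int f(z,y)h(y\mid z)\,dy$. A *cell* is a grid cell in $z$-space. Subsets of $z$-space are identified with their cylinders in $(z,y)$-space. All $o(1)$ terms are uniform in $f$. Events of probability $o(1)$ may be discarded, since $|(R_n'-Rh)f|\le2$.

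**Nearest neighbours.** Let $r=(k/n)^{1/\ell}$, and let $v=J^{-\ell}$ be the volume of a cell. Then
$$r\to0,\qquad rJ\to\infty,\qquad r^\ell/v=O(k^{1/3}),\qquad 1/v=O(nk^{-2/3}).$$
In particular, the set of all sign functions on cells is a small family. We may assume $\sup|\tau-\mathrm{id}|\le\varepsilon_n$ for a deterministic sequence $\varepsilon_n\to0$. Then $\tau^{-1}$ is 2-Lipschitz for large $n$.

*1. One pool per cell.* For a cell $c$, let $\varphi(c)$ be the largest average of $f(c,y_i)$ over all pools available to any point of $c$. Choose a point $z_c\in c$ and a pool that attain it. Let $\rho_c$ be the radius of this pool around $\tau(z_c)$. Then
$$
(R_n'-Rh)f\le\sum_c|(R_n-R)(c)|+\|R\|_\infty\int|\varphi-hf|\,dz. \tag{1}
$$
The first term contributes at most $\|R_n-R\|_*$. It remains to bound the integral.

*2. Most pools have small radius.* Choose $L=L(d,B/\delta)$ so that a ball of radius $Lr/2$ has volume $2(B/\delta)r^\ell$. Since $\tau^{-1}$ is 2-Lipschitz, every point $z'$ satisfies
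$$
\#\{c:|\tau(z_c)-z'|\le2Lr\}\le C_1r^\ell/v, \tag{2}
$$
where $C_1=C_1(d,B/\delta)$.

Call $c$ *good* if $\rho_c\le Lr$. Let $S_n$ be the empirical measure of the complete rows, and let $S=\pi_\emptyset p$. Suppose that $c$ is not good and lies at distance at least $\varepsilon_n+Lr$ from the boundary. The cells inside the ball of radius $Lr$ around $\tau(z_c)$ then have $S$-mass at least $2k/n$ and $S_n$-mass below $k/n$.

Summing over such $c$ and using (2), the cells that are not good have total volume at most
$$o(1)+C_1\sum_c|(S_n-S)(c)| .$$
By (H), the expectation of this bound tends to zero.

*3. Good cells.* Let $U_c$ be the union of the cells contained in the open ball of radius $\rho_c$ around $\tau(z_c)$. Let $V_c$ be the union of the other cells that meet the closed ball. The pool contains every donor in $U_c$ and none outside $U_c\cup V_c$. Also $\mathrm{vol}(V_c)=O(r^{\ell-1}/J)=o(r^\ell)$.

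Let $h_c$ be the average of $h(\cdot\mid z)$ over $z\in c$. Put $a_c=\int f(c,y)h_c(y)\,dy$ and $f_c(y)=f(c,y)-a_c$. Since $|f_c|\le2$ and $r^\ell=k/n$,
$$
r^\ell|\varphi(c)-a_c|\le|D_n(\mathbf 1_{U_c}f_c)|+2D_n(V_c).
$$
Summing over good cells gives
$$
\sum_cv\,|\varphi(c)-a_c|\le(D_n-D)\psi+\frac v{r^\ell}\sum_c\Big(|D(\mathbf 1_{U_c}f_c)|+2D(V_c)\Big), \tag{3}
$$
where, for suitable signs $s_c$,
$$\psi=\frac v{r^\ell}\sum_c\big(s_c\mathbf 1_{U_c}f_c+2\cdot\mathbf 1_{V_c}\big).$$
By (2), $|\psi|\le2C_1$.

We count the possible functions $\psi$ for a given $f$. Rounding the coefficients of $\tau$ to precision $1/J$ leaves polynomially many choices. Given the rounded map, $U_c$ and $V_c$ consist of cells from a known list of length $O(r^\ell/v)$. The logarithm of the count is therefore
$$O(\log n+k^{1/3}/v)=O(\log n+nk^{-1/3})=o(n).$$
So the functions $\psi/(2C_1)$ lie in a small family. The first term of (3) contributes at most $2C_1\|D_n-D\|_*$.

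*4. Approximation error.* The terms $D(V_c)$ in (3) contribute $o(1)$, because $D$ is bounded. The remaining terms are at most $\|D\|_\infty$ times
$$
\frac v{r^\ell}\sum_c\int_{U_c}\|h(\cdot\mid z')-h_c\|_1\,dz' .
$$
This expression is $o(1)$ for continuous $h$, since $U_c$ has volume $O(r^\ell)$ and lies within $o(1)$ of $c$. It is also subadditive in $h$, and by (2) it is $O(\|h\|_{L^1})$. Continuous functions are dense in $L^1$, so it is $o(1)$ for our $h$ too.

The same argument gives $\sum_c\int_c|hf-a_c|\,dz=o(1)$. Together with (1), this proves the claim with $C_0=2C_1$.

**Trees.** Every entry of a column is one of its observed values. Since $J=n^3$, with probability tending to one no grid interval contains two distinct observed values of a column. Each split can then be moved to an adjacent grid point without changing any pool. This changes the sum in Condition 2 by $o(1)$.

There are at most $n/k$ leaves. Hence the number of possible trees is $\exp(O((n/k)\log n))=e^{o(n)}$.

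For $z$ in a leaf $\lambda$, let $Hf(z)$ be the average of $f(z,y_i)$ over the donors in $\lambda$. Let $h_\lambda$ be the density of $y$ under $D$ given $z\in\lambda$, and put $H^\circ f(z)=\int f(z,y)h_\lambda(y)\,dy$. Then
$$
(R_n'-Rh)f=(R_n-R)Hf+R(Hf-H^\circ f)+R(H^\circ f-hf). \tag{4}
$$

*First term.* We use Maurey's sampling argument. Replace each leaf's donors by $s$ donors drawn from it at random, and call the resulting average $H_sf$. For every $z$, the expected value of $|Hf(z)-H_sf(z)|$ is at most $s^{-1/2}$. So some choice satisfies $(R_n+R)|Hf-H_sf|\le2s^{-1/2}$.

Given $f$ and the tree, there are at most $J^{sn/k}$ functions $H_sf$. For fixed $s$ they therefore lie in a small family. Letting $s\to\infty$, the first term contributes at most $\|R_n-R\|_*$.

*Second term.* Let $f_\lambda(y)$ be the $R$-average of $f(z,y)$ over $z\in\lambda$. The term equals
$$
\sum_\lambda R(\lambda)\left(\frac{D_n(\mathbf 1_\lambda f_\lambda)}{D_n(\lambda)}-\frac{D(\mathbf 1_\lambda f_\lambda)}{D(\lambda)}\right).
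$$
For $|a|\le b$ we have $|a/b-a'/b'|\le(|a-a'|+|b-b'|)/b'$. Also $R(\lambda)/D(\lambda)\le(B/\delta)\|R\|_\infty$. The term is thus at most
$$
\frac B\delta\|R\|_\infty\sum_\lambda\Big(|(D_n-D)(\mathbf 1_\lambda f_\lambda)|+|(D_n-D)(\lambda)|\Big).
$$
Choosing one sign per leaf turns each of the two sums into a test against a small family. The contribution is at most $2(B/\delta)\|R\|_\infty\|D_n-D\|_*$.

*Third term.* This is bounded by a constant times $\sum_\lambda\int_\lambda\|h(\cdot\mid z)-h_\lambda\|_1\,dz$. For Lipschitz $h$, the expectation of this sum tends to zero by Condition 2. The map $h\mapsto(h_\lambda)$ is a leafwise average with weights $E_jD$, which are bounded above and below. It is therefore bounded on $L^1$, uniformly over trees, and the general case follows by density. ∎

### A.2 Proof of Theorem 2

Let $Q_{n,m}$ be the empirical measure of the rows with pattern $m$. We show that $\|Q_{n,m}-q_m\|_*=0$ for all $m$ after any fixed number of steps.

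For the initial table, first fill the gaps with independent uniform numbers. The rows are then i.i.d. with bounded densities, so (H) applies. The initialisation of Definition 1 arises from this table by one sweep with one-leaf trees.

The bounds on the first two terms of (4) hold for a one-leaf tree on either grid, because $\log J=O(\log n)$. For that tree, $h_\lambda=g_j$. Applying these bounds for $j=1,\dots,d$ proves the claim for the initial table.

Since $E_jD\ge\delta/B$, all $q_m$ are bounded after any fixed number of steps. Theorem 1, with $D$ from Definition 2 and $R=E_jq_m$, now gives the induction step. Fact (W) completes the proof. ∎

### A.3 Proof of Lemma 1

**Case 1.** Put $q=\sum_mq_m$ and $\omega_m=q_m/q$. Define
$$F=\sum_m\int q_m\log\omega_m\in[-\log(d+1),0].$$
In step $j$, write $q_j=a(z)g(y\mid z)$ and $D=o(z)h(y\mid z)$. Let $u=(ag+oh)/(a+o)$. The step changes $q$ from $(a+o)u$ to $(a+o)h$. It therefore lowers $F$ by
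$$
\int\big(a\,\mathrm{KL}(g\|u)+o\,\mathrm{KL}(h\|u)\big)\,dz .
$$
We have $o\ge\delta E_jp\ge\delta a$. By Pinsker's and Jensen's inequalities, the decrease is at least $\frac\delta4\big(\int a\|g-h\|_1dz\big)^2$. This integral is the $L^1$ length of the step. Since $F$ is bounded, the total $L^1$ length $\varepsilon_T$ of sweep $T$ tends to zero.

Just after step $j$ we have $q_j=w_jq$, where $w_j=a/(a+o)\in[0,1]$ does not depend on $x_j$. At the end of the sweep, therefore, $\int q|\omega_j-w_j|\le\varepsilon_T$.

Let $\chi(s,t)=(s-t)/(s+t)$ and $\Delta=\sum_m(\omega_m-\pi_m)^2/(\omega_m+\pi_m)$, with $0/0=0$. Since $\omega$ and $\pi$ both sum to one,
$$
\sum_m(q_m-\pi_mp)\,\chi(\omega_m,\pi_m)=\tfrac12(q+p)\Delta .
$$
The term $m=\emptyset$ vanishes. For $m=\{j\}$, MAR and $E_j(q_j-\pi_jp)=0$ give $\int(q_j-\pi_jp)\chi(w_j,\pi_j)=0$. Where $\pi_j=0$ we also have $q_j=0$. Elsewhere, using $q\ge\delta p$,
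$$
|\chi(\omega_j,\pi_j)-\chi(w_j,\pi_j)|\le\frac{2|\omega_j-w_j|}{\omega_j+\pi_j},\qquad|q_j-\pi_jp|\le\frac{(\omega_j+\pi_j)\,q}\delta .
$$
Hence $\int q\Delta\le4d\varepsilon_T/\delta$. Finally, $\pi_\emptyset p=\omega_\emptyset q$ gives
$$\delta|q-p|\le q|\pi_\emptyset-\omega_\emptyset|\le q\sqrt{2\Delta}.$$
By the Cauchy–Schwarz inequality, $\|q-p\|_1\to0$.

**Case 2.** Let $\eta\le1/2$. Let $P_j$ and $P_m$ denote conditional expectation under $P$ given the coordinates outside $\{j\}$ and $m$, respectively. Write $q_m=\pi_mp\,u_m$, where $u_m$ is the imputation density divided by the true conditional density. Thus $P_mu_m=1$ and $u_\emptyset=1$.

By MAR, $\sum_{m\not\ni j}\pi_m=1-\sum_{m\ni j}\pi_m$ does not depend on $x_j$. So step $j$ reads
$$
u_m\leftarrow(P_ju_m)\,\frac{\bar u}{P_j\bar u}\quad(m\ni j),\qquad\bar u=\frac{\sum_{m\not\ni j}\pi_mu_m}{\sum_{m\not\ni j}\pi_m}.
$$
Let $e=\max_m\|u_m-1\|_\infty$. Initially $e\le e_0:=(2B)^dB^2$. We have $|\bar u-1|\le2\eta e$. So if $\eta e\le1/4$, the step applies $P_j$ to $u_m-1$, up to an error of at most $8\eta e(1+e)$.

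The kernel of $\prod_{j\in m}P_j$ is at least $\gamma=B^{-2d-2}$ times that of $P_m$. This product therefore shrinks $\|u_m-1\|_\infty$ by a factor $1-\gamma$.

Consider a sweep that starts from $e\le e_0$. For small $\eta(d,B)$, the deviation stays below $2e$ during the sweep, and the errors sum to at most $16d\eta(1+2e_0)e\le\gamma e/2$. So $e$ decays geometrically. ∎

### A.4 Proof of Theorem 3

Part (a) follows from Theorem 2 and Lemma 1.

For (b), take $\delta=1/2$ and $\eta\le\min\{1/2,\,1/(2dBC_0)\}$. Fix an integer $N$ and consider the last $N$ of the $T_n$ sweeps. At any position in this window, put $e_j=\|Q_{n,j}-\pi_jp\|_*\le2$.

Apply Theorem 1 with $R=\pi_jE_jp$ and $D=(1-\pi_j)p$. By MAR, $h$ is the true conditional density, so $Rh=\pi_jp$. The predictors of the recipients are observed, so $\|R_n-R\|_*=0$ by (H). Likewise, the complete rows contribute nothing to $\|D_n-D\|_*$. After step $j$, therefore,
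$$e_j\le C_0B\eta\sum_{l\ne j}e_l\le\tfrac12\max_{l\ne j}e_l .$$
Each sweep thus halves $\max_je_j$, and the final table has $\max_je_j\le2^{1-N}$. Let $N\to\infty$ and use (W). ∎

### A.5 Proof of Lemma 2

All entries lie in $[0,1]$. With probability tending to one, all but $2\eta_0n$ rows are complete. Whatever the imputations are, the first and second moments of the donors are then within $O(\eta_0)+o(1)$ of those of $P$.

Under $P$, the Gram matrix of $(1,z)$ is positive definite, the slope is nonzero and the residual variance is positive. For small $\eta_0$, the eigenvalues of $\Gamma=Z^\top Z/n$ and the numbers $|\hat\beta_1|$ and $\dot\sigma$ are therefore bounded above and away from zero, with probability tending to one.

Finally, $\tau(z)-z=(\dot\beta-\hat\beta)^\top(1,z)/\hat\beta_1$. This gives the claim with $s(z)=\dot\sigma\,|\Gamma^{-1/2}(1,z)|/|\hat\beta_1|$. ∎

### A.6 Proof of Theorem 4

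Let $\mathcal C$ be the set of complete rows, $\mathcal B$ the rows with $X$ missing, and $\mathcal A$ the rows with $Y$ missing. Call a value of $Y$ *low* if it is at most $1/2$, and *high* otherwise. Every row of $\mathcal B$ is high. Let $p_X$ be the density of $X$.

We analyse only the last sweep, starting from an arbitrary table, so all estimates are uniform in $T$. Assume $\alpha\le b$. The constants $c,C>0$ may depend on $p,k,b$, but not on $\alpha$. Statements about the data hold with probability tending to one.

By Lemma 2, the query map of the $X$-step lies in the set $\mathcal T_n$ of affine maps within $n^{-1/4}$ of the identity. Give each row of $\mathcal B$ an independent *seed*, uniform on $\{1,\dots,k\}$. It specifies which of the row's $k$ nearest donors is copied.

*1. Few points influence few queries.* Fix one of the two columns. The *shadow* of a finite set $E\subset[0,1]$ consists of all $t\in[0,1]$ such that fewer than $k$ complete rows lie strictly between $t$ and some point of $E$. A query in $[0,1]$ outside the shadow has no point of $E$ in its pool.

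The complete rows have marginal densities bounded below. By the exponential representation of uniform spacings, the squared gaps between their values sum to at most $C/n$. If $|E|\le\varepsilon n$, the shadow is a union of at most $\varepsilon n$ intervals, covered by $2k\varepsilon n$ closed gaps. By the Cauchy–Schwarz inequality,
$$\text{the shadow has length at most }C\sqrt\varepsilon. \tag{5}$$

Unions of $\varepsilon n$ intervals have VC dimension at most $2\varepsilon n$. For fixed $\varepsilon$, their empirical frequencies thus deviate from their probabilities by at most $C\sqrt\varepsilon$. Apply this to the preimages of shadows under $\tau$. Uniformly in $E$ and $\tau\in\mathcal T_n$,
$$\text{at most }C\sqrt\varepsilon\,n\text{ rows of }\mathcal B\text{ have a query in the shadow or outside }[0,1]. \tag{6}$$

*2. An ideal $X$-step.* For $\tau\in\mathcal T_n$, the *ideal donor* of a row of $\mathcal B$ is the row that its seed would select if $\mathcal C$ were the only donors. Its $Y$-value is within $o(1)$ of that of the recipient, uniformly. In particular, only $o(n)$ rows have a low ideal donor.

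For high $i\in\mathcal C$, let $w_i$ be one plus the number of rows with ideal donor $i$. For low $i\in\mathcal C$, let $w_i=1$. Since $|\mathcal B|\ge cn$, (6) with a small constant $\varepsilon$ shows that at least $cn$ rows have $w_i\ge2$.

Let $\mathcal Y$ be the $\sigma$-field generated by the patterns, the true $Y$-values and the seeds. For fixed $\tau$, the vector $w$ is $\mathcal Y$-measurable. As $\tau$ varies, $w$ changes only across $O(n^3)$ lines in the plane of coefficients. So it takes $O(n^6)$ values. The mechanism depends only on $Y$. Given $\mathcal Y$, the $X_i$ with $i\in\mathcal C$ are therefore independent, with densities $p(\cdot\mid Y_i)$.

Place $w_i$ copies of row $i$ at $X_i$. Let $G_w(x)$ be the fraction of low rows among the $k$ copies nearest to $x$. Set $G_w(x)=0$ if fewer than $k$ complete rows lie within $n^{-2/3}$ of $x$.

*3. The overshoot.* Fix $x\in(0,1)$ and condition on $\mathcal Y$. Let $\lambda_x$ be the distribution on $\mathcal C$ with weights proportional to $p(x\mid Y_i)$. Let $F_i$ be the distribution function of $|X_i-x|$. The probability that the $k$ nearest complete rows are $i_1,\dots,i_k$, in this order and all within $n^{-2/3}$, is
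$$
\int_{0<t_1<\dots<t_k\le n^{-2/3}}\ \prod_{l=1}^k\frac{F_{i_l}'(t_l)}{1-F_{i_l}(t_k)}\ \prod_{i\in\mathcal C}\big(1-F_i(t_k)\big)\,dt .
$$
By uniform continuity of $p$, the first product is $(1+o(1))\prod_l2p(x\mid Y_{i_l})$. The second does not depend on the indices. These probabilities sum to $1-o(1)$. So, up to $o(1)$ in total variation, the nearest rows are i.i.d. draws from $\lambda_x$.

For such draws, let $N\le k$ be the first time at which the sum of the weights reaches $k$. Let $O\ge0$ be the amount by which the sum then exceeds $k$. Low rows have weight one, so the low rows in the pool are exactly the low rows among the first $N$ draws. Wald's identity gives
$$\mathbb E[\text{number of low rows}]=\lambda_x(\text{low})\,\mathbb EN,\qquad k+\mathbb EO=\lambda_x(w)\,\mathbb EN,$$
where $\lambda_x(w)$ is the mean weight. Therefore
$$
\mathbb E[G_w(x)\mid\mathcal Y]=\frac{\lambda_x(\text{low})}{\lambda_x(w)}\Big(1+\frac{\mathbb EO}k\Big)+o(1). \tag{7}
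$$

Ideal donors are close in $Y$ to their recipients. Uniformly in $\tau$ and $x$, it follows that
$$
\frac1n\sum_{i\in\mathcal C}w_i\,p(x\mid Y_i)=\frac1n\sum_{i\in\mathcal C\cup\mathcal B}p(x\mid Y_i)+o(1)=(1-\alpha)p_X(x)+o(1).
$$
The same sum over low rows tends to $(1-\alpha)\int_0^{1/2}p(x,y)\,dy$. So the ratio in (7) tends to $P(\text{low}\mid X=x)$.

We have $O\ge1$ whenever the first $k-1$ draws are low and the next has weight at least two. Both kinds of rows number at least $cn$, and $\lambda_x(i)\ge1/(B^4n)$. Hence $\mathbb EO\ge c$.

Changing one $X_i$ changes $\int G_wp_X$ by at most $4Bn^{-2/3}$. By McDiarmid's inequality, a deviation of fixed size from the conditional mean has probability $e^{-\Omega(n^{1/3})}$. Integrate (7) and take a union bound over the $O(n^6)$ vectors $w$. This gives a constant $c_1>0$, independent of $\alpha$, such that
$$
\int G_w\,p_X\,dx\ge P(\text{low})+c_1\qquad\text{for all }\tau\in\mathcal T_n. \tag{8}
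$$

*4. The actual $X$-step.* Apply (6) to the current $Y$-values of $\mathcal A$, of which there are at most $2\alpha n$. All but $C\sqrt\alpha\,n$ rows of $\mathcal B$ then copy their ideal donor, and that donor is high.

So the actual donors for $Y$, marked as low or high, differ from the configuration of part 2 at no more than $C\sqrt\alpha\,n$ values of $X$. By (5), outside a set of length $C\alpha^{1/4}$, a query $x\in[0,1]$ in the $Y$-step returns a low value with probability at least $G_w(x)$. Tie-breaking does not matter there, because coincident rows carry the same mark.

*5. The queries of the $Y$-step.* Condition on the table and on $\dot\sigma$. By Lemma 2, the query of a uniformly chosen row of $\mathcal A$ has law
$$\nu=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}N\big(X_a,s(X_a)^2/n\big).$$
The $X_a$ are a sample from $p_X$. On a partition into $\lceil n^{3/4}\rceil$ equal intervals, their frequencies converge to the true probabilities in total variation. Moving $x$ within one interval changes $N(x,s(x)^2/n)$ by $o(1)$ in total variation.

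Thus $\nu$ is within $o(1)$ of $\int N(x,s(x)^2/n)\,p_X(x)\,dx$. The density of this mixture tends to $p_X$ pointwise on $(0,1)$, and hence in $L^1$ by Scheffé's lemma. These estimates are uniform over all $s$ allowed by Lemma 2.

By (8), the expected fraction of $\mathcal A$ that receives a low value is at least
$$P(\text{low})+c_1-C\alpha^{1/4}-o(1).$$
The other rows carry their true $Y$ and contribute $(1-\alpha)P(\text{low})$ to $\mathbb E\,\hat P_{n,T}(\text{low})$. For small $\alpha$, the total is at least $P(\text{low})+\alpha c_1/2-o(1)$. ∎

### A.7 Proof of Theorem 5

Since $X$ and $Y$ are dependent, there are an interval $I$ and a number $t\in(0,1)$ with
$$\kappa:=P(Y\le t)-P(Y\le t\mid X\in I)>0 .$$
Put $A=I\times[0,t]$ and $\alpha=\kappa t/(16KB^2)$. Choose
$$\pi_1=(1-2\alpha)\mathbf 1\{y>t\},\qquad\pi_2=\alpha,\qquad \pi_{\{1,2\}}=0 .$$
This mechanism is MAR, and $\pi_\emptyset\ge\alpha$. Define $\mathcal A,\mathcal B,\mathcal C$ as in A.6.

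Let $t'$ be the $K$-th largest value of $Y$ among the complete rows with $Y\le t$. Then $t'\to t$ in probability. Call a row *cold* if its current $Y$ is below $t'$. Let $\mathcal S$ consist of $\mathcal A$ and the complete rows that are not cold.

Order the rows of $\mathcal A\cup\mathcal C$ by $X$. Call $a\in\mathcal A$ *isolated* if none of its $K$ neighbours on either side belongs to $\mathcal S$.

*An isolated row that is cold stays cold.* At least $K$ complete rows lie strictly between any cold row and any row of $\mathcal B$ in the $Y$-coordinate. So in the $X$-step, no row of $\mathcal B$ copies from a cold row.

Suppose that $a$ is isolated and cold at the start of a sweep. After the $X$-step, every donor for $Y$ that is not cold sits at the $X$-value of a row in $\mathcal S\setminus\{a\}$. At least $K$ complete rows separate $a$ from each such value. So the pool of $a$ contains only cold donors, and $a$ is cold after the sweep.

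*Most rows of $\mathcal A$ are isolated.* Condition on the set $\mathcal A\cup\mathcal C$ and its $X$-values. These rows are then independent. Each belongs to $\mathcal A$ or has $Y>t$ with probability at most
$$\frac{2\alpha}{(1-\alpha)P(Y\le t\mid X)}\le\frac{4\alpha B^2}t .$$
The $K$ remaining members of $\mathcal S$ affect at most $2K^2$ rows. Apart from those, a row of $\mathcal A$ fails to be isolated with probability at most $8K\alpha B^2/t=\kappa/2$.

*Counting.* The observed values of $Y$ are a sample from its true marginal law. The initial draw for a row of $\mathcal A$ is therefore cold with conditional probability tending to $P(Y\le t)$. For all $T\ge1$ simultaneously, the expected contribution of $\mathcal A$ to $\hat P_{n,T}(A)$ is thus at least
$$
\alpha P(X\in I)\big(P(Y\le t)-\kappa/2\big)-o(1)=\alpha P(A)+\tfrac12\alpha\kappa P(X\in I)-o(1).
$$
The complete rows contribute $(1-\alpha)P(A)$ in expectation. The claim follows with $c=\kappa^2t\,P(X\in I)/(32B^2)$. ∎
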